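# The Q-property of isomorphisms of a cone onto its dual in linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a linear transformation that maps a proper cone onto its dual. We show that the Q- and $R_0$-properties of $L$ are equivalent in dimension at most four, while in every higher dimension some automorphism of a self-dual cone is Q but not $R_0$. On a facially dual complete cone, the Q-property forces $L$ to be congruent to an orthogonal transformation without the eigenvalue $-1$. On a strictly convex cone this condition characterizes both properties. A homogeneous cone admits such an $L$ with the Q-property if and only if it is symmetric.

*Keywords:* Complementarity; Cone automorphisms; Self-dual cones; Congruence

## 1. Introduction

Let $V$ be a finite-dimensional real inner product space. Let $K\subset V$ be a proper cone, that is, a closed, convex, pointed cone with nonempty interior, and let $K^*$ be its dual. For a linear transformation $L$ on $V$ and $q\in V$, the problem $\mathrm{LCP}(L,q)$ asks for a vector $x$ with

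$$x\in K,\qquad Lx+q\in K^*,\qquad \langle x,Lx+q\rangle=0 .$$

We say that $L$ has the Q-property if a solution exists for every $q$, and the $R_0$-property if zero is the only solution for $q=0$.

Balaji [1], completing work of Sampangi Raman [15], proved that the two properties coincide for $X\mapsto AXA^T$ on the cone of real positive semidefinite matrices. For invertible $A$, these transformations are the automorphisms of that cone. The same equivalence holds for nonnegative matrices on the orthant (Murty [14]). It also holds for algebra automorphisms of the Lorentz cone and for quadratic representations on symmetric cones (Gowda and Sznajder [5]).

These proofs use the matrix or Jordan structure of the cone. We ask how much follows from the equation $L(K)=K^*$ alone. This equation is satisfied by every automorphism of a self-dual cone. Our first result locates the dimension in which the equivalence breaks down.

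**Theorem 1.**

1. *If $\dim V\le4$ and $L(K)=K^*$, then $L$ has the Q-property if and only if it has the $R_0$-property.*
2. *For every $n\ge5$ there are a self-dual cone in $\mathbb R^n$ and an orthogonal automorphism of it, of order three, which has the Q-property but not the $R_0$-property.*

The Q-property nevertheless restricts $L$ severely in every dimension. Call $L$ *elliptic* if, for some invertible $P$, the transformation $P^TLP$ is orthogonal and does not have the eigenvalue $-1$. This condition does not involve the cone, and it can be tested by linear algebra (Lemma 1). The remaining terms in the next two theorems are defined in Section 2.

**Theorem 2.** *Let $L(K)=K^*$ and $T:=L^{-1}L^T$.*

1. *If $L$ has the Q-property, then every eigenvalue of $T$ has modulus one.*
2. *Suppose that $K$ is facially dual complete, or $\dim V\le 4$, or $T$ is diagonalizable over $\mathbb C$. If $L$ has the Q-property, then $L$ is elliptic.*
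3. *Suppose that $K$ is strictly convex or $T$ is nonresonant. Then the Q-property, the $R_0$-property and ellipticity of $L$ are equivalent.*

All hyperbolicity cones, and hence all spectrahedral cones, are facially dual complete [12]. Item 3 decides the Q-property for every automorphism of every strictly convex self-dual cone.

As a consequence, global solvability singles out the symmetric cones among the homogeneous ones.

**Theorem 3.** *A homogeneous cone $K$ is symmetric if and only if some $L$ with $L(K)=K^*$ has the Q-property.*

The Q-property is essential here, since there are irreducible homogeneous cones that are isomorphic to their duals and are not symmetric [8].

It is classical that $R_0$ implies Q when $L(K)=K^*$; see Lemma 2. Copositive Q-matrices that are not $R_0$ are known on the orthant [13], but by Murty's theorem they cannot leave the orthant invariant.

Our theorems do not contain the result of [1] for matrices of order at least three. There ellipticity is not sufficient for the Q-property, as a cyclic permutation matrix $A$ of order three shows. Theorem 1 explains why that result needs more than self-duality. We do not know whether item 2 of Theorem 2 holds on all proper cones.

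## 2. Preliminaries

From now on $K$ is a proper cone and $L(K)=K^*$. Then $L$ is invertible. Also $L^T(K)=K^*$, because $L^Tx\in K^*$ if and only if $x\in (LK)^*=K$. We use the following notation.

- $x\le y$ means $y-x\in K$. The relative interior of a convex set $F$ is $\operatorname{ri}F$.
- $B(x,y):=\langle x,Ly\rangle$. Thus $B\ge0$ on $K\times K$, and $B(x,y)>0$ if one argument is in $\operatorname{int}K$ and the other is in $K\setminus\{0\}$.
- $T:=L^{-1}L^T$. Thus $T(K)=K$ and $\det T=1$. Up to inversion, $T$ is the cosquare used in the theory of congruence [7].
- $N:=\ker(I-T)=\ker(L-L^T)$ and $R:=\operatorname{range}(I-T)$. The dimension of $R$ is the rank of $L-L^T$, so it is even.

**Definition 1.**

- $K$ is *facially dual complete* if $K^*+G^\perp$ is closed for every face $G$ of $K$.
- $K$ is *strictly convex* if every face other than $\{0\}$ and $K$ is a ray. Such a cone is facially dual complete, since $K^*+G^\perp$ is a closed half-space when $G$ is a ray.
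- $K$ is *homogeneous* if its group $\operatorname{Aut}(K)$ of linear automorphisms is transitive on $\operatorname{int}K$. It is *symmetric* if, in addition, it is self-dual for some inner product.
- Let $\varphi_1,\dots,\varphi_k$ be the distinct numbers in $(0,\pi]$ for which $e^{i\varphi_j}$ is an eigenvalue of $T$. We call $T$ *nonresonant* if it is diagonalizable over $\mathbb C$ and $\varphi_1,\dots,\varphi_k,2\pi$ are linearly independent over $\mathbb Q$.
- A vector $u\in K\setminus\{0\}$ is *isotropic* if $B(u,u)=0$.
- A *splitting* of $p\in V$ is a representation $p=y-x$ with $x,y\in K$ and $B(x,y)=0$.

The $R_0$-property says that there is no isotropic vector. Writing $q=Lp$, we see that the Q-property says that every $p$ has a splitting. For $L=I$, a splitting is Moreau's decomposition.

The definition of $T$ gives

$$B(y,x)=B(x,Ty),\qquad B(Tx,Ty)=B(x,y). \tag{1}$$

Hence $B$ is symmetric on $N$ and $B(R,N)=0$. Counting dimensions, we obtain

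$$R=\{z:B(z,N)=0\},\qquad N=\{z:B(R,z)=0\}. \tag{2}$$

By (1), every splitting $p=y-x$ satisfies

$$B(x,p)=-B(x,x)\le0,\qquad B(x,p-Tp)=B(y,p-Tp)=-B(y,x)\le0. \tag{3}$$

**Lemma 1.** *$L$ is elliptic if and only if $T$ is diagonalizable over $\mathbb C$, its eigenvalues have modulus one, and $B$ is positive definite on $N$.*

**Proof.** Ellipticity means that

$$B(x,y)=(x,Uy) \tag{4}$$

for some inner product $(\cdot,\cdot)$ and some isometry $U$ of it without the eigenvalue $-1$. In that case $T=U^{-2}$ and $N=\ker(I-U)$, so the conditions hold.

Conversely, the conditions allow us to choose an inner product $(\cdot,\cdot)_0$ for which $T$ is an isometry. Write $B(x,y)=(x,Ay)_0$. By (1), the adjoint of $A$ is $A^*=AT$. Hence $A^*A=ATT^*A^*=AA^*$. The polar factors in $A=|A|U$ therefore commute, and (4) holds with $(x,y):=(x,|A|y)_0$. If $Ux=-x$ with $x\ne0$, then $x\in N$ and $B(x,x)<0$, which is excluded. □

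The next lemma is standard; compare [4, Section 2.5].

**Lemma 2.** *Let $A$ be linear with $\langle z,Az\rangle\ge0$ on $K$. Suppose that $\langle q,z\rangle>0$ for every nonzero $z\in K$ with $\langle z,Az\rangle=0$. Then $\mathrm{LCP}(A,q)$ has a solution. In particular, if $L$ has the $R_0$-property, then it has the Q-property.*

**Proof.** By Karamardian's theorem [9], a linear transformation whose quadratic form is positive on $K\setminus\{0\}$ has the Q-property. So for $\tau>0$ the problem $\mathrm{LCP}(A+\tau I,q)$ has a solution $z_\tau$, and

$$\langle z_\tau,Az_\tau\rangle+\tau|z_\tau|^2=-\langle q,z_\tau\rangle .$$

If $|z_\tau|\to\infty$ along a sequence $\tau\to0$, then a limit point $z$ of $z_\tau/|z_\tau|$ has $\langle z,Az\rangle=0$ and $\langle q,z\rangle\le0$. This contradicts the hypothesis. Hence $z_\tau$ has a limit point as $\tau\to0$, and this point is a solution. □

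We also use the Perron–Frobenius theorem for cones [2]: a linear transformation that maps a nonzero closed pointed convex cone into itself has an eigenvector in that cone, with a nonnegative eigenvalue.

## 3. Results

We first apply (3) to specially chosen vectors $p$, in order to rule out exponential growth and then polynomial growth of the powers of $T$. This gives Theorem 2, from which we derive the first half of Theorem 1 and Theorem 3. We then construct a cone in $\mathbb R^5$ and prove solvability on it by a degree argument.

### 3.1. Consequences of the Q-property

**Lemma 3.** *Let $L$ have the Q-property. Then every eigenvalue of $T$ has modulus one, and $B$ is positive semidefinite on $N$.*

**Proof.** Fix $e\in\operatorname{int}K$ and a number $\mu>1$ that is not an eigenvalue of $T$. Put $p:=(\mu I-T)^{-1}e$ and take a splitting $p=y-x$. By (3),

$$B(x,e)=(\mu-1)B(x,p)+B(x,p-Tp)\le0 .$$

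Hence $x=0$ and $p\in K$. It follows that $\mu p=Tp+e\in\operatorname{int}K$ and $Tp\le\mu p$. So $T$ has norm at most $\mu$ for the norm with unit ball $\{z:-p\le z\le p\}$. Letting $\mu\downarrow1$, we find that the spectral radius of $T$ is at most one. Since $\det T=1$, every eigenvalue has modulus one.

If $p\in N$ and $p=y-x$ is a splitting, then $B(y,x)=0$ by (3). Therefore $B(p,p)=B(x,x)+B(y,y)\ge0$. □

**Lemma 4.** *Let $L$ have the Q-property. If $T$ is diagonalizable over $\mathbb C$, or if $K\cap R=\{0\}$, then $L$ is elliptic.*

**Proof.** Suppose that $T$ is diagonalizable. By (2), the radical of $B$ on $N$ is $N\cap R=\{0\}$. So Lemmas 3 and 1 apply.

Suppose that $K\cap R=\{0\}$. Then some linear functional vanishes on $R$ and is positive on $K\setminus\{0\}$. By (2), it equals $B(\cdot,e)$ with $e\in N\cap\operatorname{int}K$. Both $T$ and $T^{-1}$ preserve the convex body $\{z:-e\le z\le e\}$. The powers $T^k$, $k\in\mathbb Z$, are therefore bounded, and $T$ is diagonalizable. □

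**Lemma 5.** *Let $L$ have the Q-property. If $K$ is facially dual complete, or if $\dim V\le4$, then $K\cap R=\{0\}$.*

**Proof.** Suppose that $F:=K\cap R\neq\{0\}$. Note that $T(F)=F$.

*Case 1: $K$ is facially dual complete.* Choose $w\in\operatorname{ri}F$ and $p$ with $p-Tp=w$. Define

$$G:=\{z\in K:B(z,w)=0\}=\{z\in K:B(z,F)=0\}.$$

This is a face of $K$, and $T(G)=G$. By (3), both vectors in any splitting of an element of $p+N$ lie in $G$. Hence $\operatorname{span}G$ contains $p$ and $N$. Being $T$-invariant, it also contains $w$. Put

$$Y:=\{s\in V:B(G,s)=0\}=\{s\in V:B(s,G)=0\},$$

where the equality follows from (1). Then $F\subset Y$ by the definition of $G$, and $Y\subset R$ by (2).

Let $\bar G$ be the image of $G$ in $V/Y$. It has three properties.

- It is closed. Indeed, $K+Y=L^{-1}(K^*+G^\perp)$ is closed, and $B(Y,w)=0$ gives $G+Y=\{z\in K+Y:B(z,w)=0\}$.
- It is pointed. If $z,z'\in G$ and $z+z'\in Y$, then $z,z'\in Y$, because $B\ge0$ on $G\times G$.
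- It meets $R/Y$ only at zero, because $G\cap R\subset F\subset Y$.

By separation and (2), there is $a\in N$ such that $B(\cdot,a)$ is positive on $\bar G\setminus\{0\}$. The functional $B(\cdot,p)$ is also defined on $V/Y$, since $p\in\operatorname{span}G$. As $\bar G$ is closed, we may add a large multiple of $a$ to $p$ and assume that

$$B(z,p)>0\qquad\text{for all } z\in G\setminus Y .$$

This does not change $w$.

Now take a splitting $p=y-x$. Since $x\in G$ and $B(x,p)\le0$, we have $x\in K\cap Y\subset F$. As $w\in\operatorname{ri}F$, there is $c>0$ with $x\le cw$. For $k\ge1$ we obtain

$$0\le T^ky=T^kp+T^kx\le p-\sum_{j=0}^{k-1}T^jw+cT^kw .$$

Let $f$ be a linear functional that is positive on $K\setminus\{0\}$, and put $s_k:=\sum_{j=0}^{k-1}f(T^jw)-f(p)$. The last inequality gives

$$s_{k+1}\ge(1+1/c)\,s_k .$$

All eigenvalues of $T$ have modulus one, so $T^jw$ does not tend to zero. Hence $s_k\to\infty$, and then $s_k$ grows geometrically. This is impossible, because $\|T^k\|$ grows at most polynomially.

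*Case 2: $\dim V\le4$.* By the Perron–Frobenius theorem and Lemma 3, there is $u\in F\setminus\{0\}$ with $Tu=u$. Thus $N$ and $R$ are both nonzero, which forces $\dim R=2$.

Choose $p$ with $p-Tp=u$, and let $E$ be the hyperplane $\{z:B(z,u)=0\}$. By (3), each element of $p+N$ is a difference of two elements of $K\cap E$. Comparing dimensions gives $E=N\oplus\mathbb Rp$.

Let $z=a+cp\in K\cap E$ with $a\in N$. Then $T^kz=z-kcu$ lies in $K$ for all $k\in\mathbb Z$, so $c=0$. Therefore $K\cap E\subset N$. This gives $p\in N$ and $u=0$, a contradiction. □

When $L$ is elliptic, we fix a representation (4) and write $\|z\|^2=(z,z)$. The decomposition $V=N\oplus R$ is then orthogonal, and we write $z=z_N+z_R$.

**Lemma 6.** *Let $L$ be elliptic and let $u$ be isotropic. Then $u_N\ne0$, $u_R\ne0$, and*

$$(u,U^ku)\ge0\qquad\text{for all odd integers }k. \tag{5}$$

*Moreover, $K$ is not strictly convex and $T$ is not nonresonant.*

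**Proof.** Since $B$ is positive definite on $N$, we have $u_R\ne0$. The vectors $T^ju$ lie in $K$ and have the same norm. As $K$ is pointed, their averages stay away from zero. These averages converge to $u_N$, so $u_N\ne0$. Inequality (5) follows from $(u,U^{2l+1}u)=B(u,T^{-l}u)$.

By (1), $B(u,Tu)=B(u,u)=0$. So the face $\{y\in K:B(u,y)=0\}$, which differs from $K$, contains the distinct vectors $u$ and $Tu$ of equal norm. Hence $K$ is not strictly convex.

Suppose that $T=U^{-2}$ is nonresonant. Every rotation angle of $U$ in $(0,\pi)$ equals $\varphi_j/2$ or $\pi-\varphi_j/2$ for some $j$. So there are real numbers $c_j$ such that

$$(u,U^ku)=\|u_N\|^2+\sum_jc_j\cos(k\varphi_j/2)\qquad(k\text{ odd}).$$

By Kronecker's theorem, the points $(k\varphi_j/2)_j$ with $k$ odd are dense modulo $2\pi$. Thus (5) gives $\sum_j|c_j|\le\|u_N\|^2$. Since $u_N\ne0$ and $|\cos(\varphi_j/2)|<1$, we get $B(u,u)=(u,Uu)>0$, a contradiction. □

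**Proof of Theorem 2.** Item 1 is in Lemma 3, and item 2 follows from Lemmas 4 and 5. Under either hypothesis of item 3, the Q-property implies ellipticity by item 2. Ellipticity implies the $R_0$-property by Lemma 6, and the $R_0$-property implies the Q-property by Lemma 2. □

**Lemma 7.** *If $\dim V\le4$ and $L$ has the Q-property, then $L$ has the $R_0$-property.*

**Proof.** By Theorem 2, $L$ is elliptic. Suppose that $u$ is isotropic. By Lemma 6, $N$ and $R$ are nonzero. So $R$ is a plane, on which $U$ is a rotation through some $\theta\in(0,\pi)$.

We have $\|u_N\|^2+\|u_R\|^2\cos\theta=0$, so $\theta>\pi/2$. By (5), $\cos k\theta\ge\cos\theta>-1$ for all odd $k$. Hence $\theta/\pi$ is rational, and $T$ has finite order $\ell\ge3$.

The vectors $u_j:=T^ju$, $0\le j<\ell$, generate a cone $C\subset K$ over a regular $\ell$-gon in the space $W:=\mathbb Ru_N\oplus R$. The form $B$ is nondegenerate on $W$. The functional $B(u_j,\cdot)$ is nonnegative on $C$ and vanishes at the two generators $u_j$ and $Tu_j$. So it defines a facet of $C$. Since $T$ permutes the facets transitively,

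$$C=\{z\in W:B(u_j,z)\ge0\text{ for all }j\}.$$

It follows that the orthogonal projection $z\mapsto z_W$ maps $K$ into $C$.

Let $p\in W$ and let $p=y-x$ be a splitting. Then $x$ and $y$ have the same component $t$ orthogonal to $W$, and $t\in N$. Hence

$$0=B(x,y)=B(x_W,y_W)+\|t\|^2 .$$

Thus $t=0$ and $x,y\in C$.

We finish with Murty's argument [14]. Since $u_0$ spans an extreme ray of the polyhedral cone $C$, we can choose $p\in W$ with $B(u_0,p)<0$ and $B(u_j,p)>0$ for $j\ne0$. Then $B(u_j,y)>0$ for $j\ne0$. So $B(x,y)=0$ forces $x$ to be a multiple of $u_0$. This gives $B(u_0,y)=B(u_0,p)<0$, a contradiction. □

For Theorem 3 we need the following known result.

**Theorem 4** (Koszul [11], Vinberg [16])**.** *If a connected unimodular Lie group of automorphisms of a proper cone is transitive on its interior, then the cone is symmetric.*

**Proof of Theorem 3.** If $K$ is self-dual for an inner product $\langle x,Ly\rangle$, then $L(K)=K^*$, and $L$ has the Q-property by Lemma 2.

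Conversely, let $L$ have the Q-property. A homogeneous cone is a hyperbolicity cone [6], and hence is facially dual complete [12]. So $L$ is elliptic.

Let $\mathfrak g$ be the Lie algebra of $\operatorname{Aut}(K)$, and put $\mathfrak n:=[\mathfrak g,\operatorname{rad}\mathfrak g]$. This ideal consists of nilpotent transformations [3, Chapter I, §§5–6], and it is preserved by every automorphism of $\mathfrak g$. Put $X^\sharp:=L^{-1}X^TL$, so that $B(Xx,y)=B(x,X^\sharp y)$. The map $h\mapsto(h^\sharp)^{-1}$ is an automorphism of $\operatorname{Aut}(K)$. Hence $\mathfrak n^\sharp=\mathfrak n$.

Suppose that $\mathfrak n\ne0$. Put $V_0:=V$ and $V_{j+1}:=\operatorname{span}(\mathfrak nV_j)$. These subspaces are invariant under $\operatorname{Aut}(K)$, and they vanish for large $j$ by Engel's theorem.

If $z\in K\cap V_j$, $X\in\mathfrak n$ and $Xz\neq0$, then the leading coefficient of the polynomial $e^{tX}z$ is a nonzero element of $K\cap V_{j+1}$. Since $K$ spans $V$, the largest $j$ with $K\cap V_j\ne\{0\}$ is therefore at least one. For this $j$, the ideal $\mathfrak n$ annihilates $K\cap V_j$.

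By the Perron–Frobenius theorem, $K\cap V_j$ contains a nonzero $u$ with $Tu=u$. Write $u=\sum_iX_iv_i$ with $X_i\in\mathfrak n$. Then

$$B(u,u)=\sum_iB(v_i,X_i^\sharp u)=0,$$

contrary to Lemma 1.

So $\mathfrak n=0$, that is, $\mathfrak g$ is reductive. The identity component of $\operatorname{Aut}(K)$ is then unimodular, and it is transitive on the connected set $\operatorname{int}K$. Theorem 4 completes the proof. □

### 3.2. A self-dual cone in dimension five

We deform the self-dual power cone

$$\{(x,w)\in\mathbb R^3_+\times\mathbb R^2:|w|\le\sqrt3\,(x_0x_1x_2)^{1/3}\}.$$

Its circular fibres will be stretched slowly in directions that depend on $x$.

Coordinates in $\mathbb R^3$ are indexed modulo three, and inequalities between vectors of $\mathbb R^3$ are componentwise. Put $\mathbf 1:=(1,1,1)$ and $\bar\xi:=(\xi_0+\xi_1+\xi_2)/3$. Let $(P\xi)_i:=\xi_{i-1}$, let $O$ be the rotation of $\mathbb R^2$ through $2\pi/3$, and define

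$$g:=P\oplus O .$$

This is an orthogonal transformation of $\mathbb R^5$ of order three.

Let $(r,\varphi)$ be polar coordinates of the projection of $\xi$ onto the plane $\mathbf 1^\perp$, with $\varphi=0$ in the direction $(1,-1,0)$. Fix smooth functions $\rho$ and $\chi$ such that

- $\rho(r)=0$ for $r\le1$, and $\rho(r)=r$ for $r\ge2$;
- $\chi(\varphi+\pi)=-\chi(\varphi)$, $\chi=1$ near $0$, and $\chi(\varphi)=0$ when $\operatorname{dist}(\varphi,\pi\mathbb Z)\ge\pi/12$.

The function $\sigma(\xi):=\rho(r)\chi(\varphi)$ is smooth and odd, and its first and second derivatives are bounded. The three functions $\sigma\circ P^{-k}$ have disjoint supports. For $\varepsilon>0$, define symmetric $2\times2$ matrices

$$H(\xi):=\varepsilon\sum_{k=0}^2\sigma(P^{-k}\xi)\,O^k\begin{bmatrix}1&0\\0&-1\end{bmatrix}O^{-k},\qquad S(\xi):=\bar\xi I+H(\xi).$$

For a unit vector $\omega\in\mathbb R^2$, put

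$$\hat m_i(\xi,\omega):=\omega^T\partial_iS(\xi)\,\omega=\tfrac13+\omega^T\partial_iH(\xi)\,\omega .$$

These three numbers have sum one, because $H$ is constant along $\mathbf 1$. They are even in $\xi$ and in $\omega$. For small $\varepsilon$, the vector $\hat m(\xi,\omega)$ always lies in the relative interior of

$$\Delta:=\{m\in\mathbb R^3:m_0+m_1+m_2=1,\ m_i\ge\tfrac14\text{ for all } i\}.$$

Define

$$Z(\xi,\omega):=\Big(\big(\sqrt{\hat m_i(\xi,\omega)}\;e^{\xi_i}\big)_{i=0}^2,\ e^{S(\xi)}\omega\Big)\in\mathbb R^3\times\mathbb R^2 .$$

From $S(\xi+s\mathbf 1)=S(\xi)+sI$ and $S(P\xi)=OS(\xi)O^{-1}$ we obtain

$$Z(\xi+s\mathbf 1,\omega)=e^sZ(\xi,\omega),\qquad gZ(\xi,\omega)=Z(P\xi,O\omega). \tag{6}$$

By Lemma 10 in the Appendix, we can fix $\varepsilon>0$ so small that

$$\langle Z(\xi,\omega),Z(-\xi',-\omega')\rangle\ge0,\quad\text{with equality exactly when }\xi-\xi'\in\mathbb R\mathbf 1\text{ and }\omega=\omega'. \tag{7}$$

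In Lemmas 8 and 9, $K$ is the closed convex cone generated by all the vectors $Z(\xi,\omega)$.

**Lemma 8.**

(i) *$K=K^*$ and $g(K)=K$. Moreover, $\mathbb R^3_+\times\{0\}\subset K$.*

(ii) *If $(x,w)\in K$, then $x\ge0$ and $|w|\le|x|$. If some $x_i$ is zero, then $w=0$.*

(iii) *If $z=(x,w)\in K$ and $\langle z,gz\rangle=0$, then $w=0$.*

(iv) *$g$ does not have the $R_0$-property.*

**Proof.** (i) By (6) and (7), $g(K)=K$ and $K\subset K^*$.

Let $x>0$ and let $v\in\mathbb R^2$ be a unit vector. For $m\in\Delta$, put $\xi_i:=\log(x_i/\sqrt{m_i})$ and let $\omega$ be the unit vector in the direction $e^{-S(\xi)}v$. By Brouwer's theorem, the map $m\mapsto\hat m(\xi,\omega)$ has a fixed point. At this point,

$$Z(\xi,\pm\omega)=(x,\pm\lambda v)\qquad\text{for some }\lambda>0 .$$

Hence $(x,0)\in K$. It follows that $\mathbb R^3_+\times\{0\}\subset K$ and $K^*\subset\mathbb R^3_+\times\mathbb R^2$.

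If $(x,tv)\in K^*$ with $t\ge0$, then pairing with $Z(-\xi,-\omega)$ gives $1-t/\lambda\ge0$. So every point of $K^*$ with $x>0$ is a convex combination of two vectors $Z(\xi,\pm\omega)$. Such points are dense in $K^*$, and therefore $K^*=K$.

(ii) We have just seen that $x\ge0$. The cone is invariant under $(x,w)\mapsto(x,-w)$, so self-duality gives $|x|^2-|w|^2\ge0$.

Suppose that $x_i=0$ and $w\ne0$. Let $\xi_i=s>0$, and let the other coordinates of $\xi$ be zero. Since $S(0)=0$ and $\partial_iS\succeq I/4$, we have $S(\xi)\succeq sI/4$. Pairing $(x,w)$ with $Z(\xi,-w/|w|)$ gives

$$0\le x_0+x_1+x_2-e^{s/4}|w|,$$

which is false for large $s$.

(iii) Since $O\omega\ne-\omega$, (6) and (7) give $\langle Z(\xi,\omega),gZ(\xi,\omega)\rangle>0$. By the proof of (i), $\langle z,gz\rangle>0$ whenever $x>0$. Now apply (ii).

(iv) The vector $z=(1,0,0,0,0)$ lies in $K$ and is orthogonal to $gz$. □

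**Lemma 9.** *The transformation $g$ has the Q-property on $K$.*

**Proof.** Let $q=(b,v)\in\mathbb R^3\times\mathbb R^2$. If $b>0$, then Lemma 2 and Lemma 8(iii) give a solution. If $b<0$, they give a solution $y$ of $\mathrm{LCP}(g^{-1},-g^{-1}q)$, and $g^{-1}(y-q)$ solves $\mathrm{LCP}(g,q)$.

In all other cases there is an index $i$ with $b_i\le0\le b_{i-1}$. Solvability is unchanged when $q$ is replaced by $gq$. So we may assume that

$$\alpha:=-b_0\ge0,\qquad\beta:=b_2\ge0 .$$

*Step 1: the first three coordinates.* We use the weighted central paths of interior point methods [10]. For $m\in\Delta$ and $\tau>0$, put $\mu:=\tau+\alpha\beta/m_2$. Consider the equation

$$\Big(\alpha+\frac{\mu m_0}{t}\Big)\Big(\beta+\frac{\mu m_1}{t+b_1}\Big)=\mu m_2,\qquad t>\max(0,-b_1). \tag{8}$$

Its left side decreases strictly from $\infty$ to $\alpha\beta$. So it has a unique solution $t$, which depends continuously on $(m,\tau)$. Put

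$$x:=\Big(t,\ \frac{\mu m_1}{t+b_1},\ \alpha+\frac{\mu m_0}{t}\Big),\qquad y:=\Big(\frac{\mu m_0}{t},\ t+b_1,\ \beta+\frac{\mu m_1}{t+b_1}\Big).$$

Then $x,y>0$, $y=Px+b$ and $x_iy_i=\mu m_i$. Define $\xi=\xi(m,\tau)$ by

$$x_i=\sqrt{\mu m_i}\,e^{\xi_i},\qquad y_i=\sqrt{\mu m_i}\,e^{-\xi_i},$$

and put

$$M=M(m,\tau):=-\sqrt\mu\,\big(e^{-S(\xi)}+Oe^{S(\xi)}\big).$$

It is enough to find $m$, $\tau$ and a unit vector $\omega$ such that

$$m=\hat m(\xi(m,\tau),\omega),\qquad M(m,\tau)\,\omega=v. \tag{9}$$

Indeed, $z:=\sqrt\mu\,Z(\xi,\omega)$ then satisfies $gz+q=\sqrt\mu\,Z(-\xi,-\omega)$, and it is a solution by (7).

Let $\pm h$, with $h\ge0$, be the eigenvalues of $H(\xi)$. Since $\operatorname{tr}(OA)=-\tfrac12\operatorname{tr}A$ for symmetric $A$, we have

$$\det M=\mu\,(2\cosh2\bar\xi-\cosh2h). \tag{10}$$

*Step 2: winding numbers.* We compute the winding number of the loop $\omega\mapsto M\omega$ about $v$ for large and for small $\tau$. All limits below are uniform in $m\in\Delta$.

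(a) Let $\tau\to\infty$. Dividing (8) by $\mu$ shows that $t/\sqrt\mu\to\sqrt{m_0m_1/m_2}$. Hence $\xi_i\to\frac12\log(m_{i+1}/m_{i+2})$. Each of these limits has modulus at most $\frac12\log2$. So for large $\tau$ we have $|\xi|<1$ and $H(\xi)=0$. Then $M$ is a scalar multiple of a rotation, and $\det M\ge\mu$. Thus for large $\tau$ the loop avoids $v$ and has winding number $1$.

(b) Let $\alpha\beta>0$ and $\tau\to0$. Then $\mu$ stays in a compact subset of $(0,\infty)$. Equation (8) gives $\beta\mu m_0/t\le\tau m_2$, so $t\to\infty$. Consequently

$$\xi=(\log t)(1,-1,0)+\text{a bounded vector}.$$

Hence $\bar\xi$ is bounded and, by the choice of $\sigma$, $h\to\infty$. By (10), there are positive constants $c,c'$ with $\det M\le-ce^{2h}$ and $\|M\|\le c'e^h$ for small $\tau$. The smaller singular value $|\det M|/\|M\|$ therefore tends to infinity. Thus for small $\tau$ the loop avoids $v$ and has winding number $-1$.

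(c) Let $\alpha\beta=0$ and $\tau=\mu\to0$. Now (8) reads

$$\frac{\alpha m_1}{t+b_1}+\frac{\beta m_0}{t}+\frac{\mu m_0m_1}{t(t+b_1)}=m_2 .$$

So $t$ is bounded. The last term on the left equals both $m_0x_1/t$ and $m_1y_0/(t+b_1)$. Hence $x_1$ and $y_0$ are bounded, and so are $x$ and $y$.

Every limit point $(x^*,y^*)$ satisfies

$$x^*,y^*\ge0,\qquad y^*=Px^*+b,\qquad\langle x^*,y^*\rangle=0 .$$

If $v=0$, then $(x^*,0)$ solves $\mathrm{LCP}(g,q)$, and we are done. Assume that $v\ne0$.

Both $x^*$ and $y^*$ have a zero coordinate, since $x^*>0$ would give $b<0$ and $y^*>0$ would give $b>0$. The first three coordinates of $\sqrt\mu\,Z(\xi,\omega)\in K$ are at most $\sqrt2\,x_i$. Those of $\sqrt\mu\,Z(-\xi,-\omega)\in K$ are at most $\sqrt2\,y_i$. By Lemma 8(ii), these vectors are bounded and all their limit points lie in $\mathbb R^3\times\{0\}$. Hence $M\to0$. Thus for small $\tau$ the loop avoids $v$ and has winding number $0$.

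*Step 3: the degree.* Choose a small $\tau_0$ and a large $\tau_1$ as in Step 2. Let $D$ be the annulus $\{\tau\omega:\tau_0\le\tau\le\tau_1,\ |\omega|=1\}$, and put $m^\circ:=\mathbf 1/3$. For $0\le s\le1$, define $\Phi_s:\Delta\times D\to\mathbf 1^\perp\times\mathbb R^2$ by

$$\Phi_s(m,\tau\omega):=\Big(m-(1-s)m^\circ-s\,\hat m(\xi(m,\tau),\omega),\ \ M\big((1-s)m^\circ+sm,\tau\big)\omega-v\Big).$$

The first component is nonzero when $m\in\partial\Delta$, because $m^\circ$ and $\hat m$ lie in $\operatorname{ri}\Delta$. The second component is nonzero on $\Delta\times\partial D$, by Step 2. So $\Phi_0$ and $\Phi_1$ have the same Brouwer degree at zero.

The map $\Phi_0$ is the product of a translation and a map on $D$. Its degree is the difference of the two winding numbers, which is $2$ in case (b) and $1$ in case (c). Hence $\Phi_1$ has a zero, and this zero satisfies (9). □

**Proof of Theorem 1.** Item 1 follows from Lemmas 2 and 7. For $n=5$, item 2 follows from Lemmas 8 and 9. For $n>5$, take $g\oplus I$ on $K\times\mathbb R_+^{n-5}$. □

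**Remark.** In [1], the Q-property is also equivalent to uniqueness of solutions. This part already fails on a strictly convex self-dual cone in $\mathbb R^4$. Put $(m_0,m_1):=(\frac14,\frac34)$ and consider the power cone

$$\big\{(x,w)\in\mathbb R^2_+\times\mathbb R^2:|w|\le(x_0/\sqrt{m_0})^{m_0}(x_1/\sqrt{m_1})^{m_1}\big\}.$$

Let $O_\theta$ be the rotation through $\theta\in(0,\pi)$. The automorphism $I\oplus O_\theta$ is elliptic, so it has the Q- and $R_0$-properties by Theorem 2.

Put $b:=(-\sinh3,\sqrt3\sinh1)$. For $\mu>0$, define $\xi_i$ by $2\sqrt{\mu m_i}\sinh\xi_i=-b_i$, and let $s(\mu):=m_0\xi_0+m_1\xi_1$. As in Step 1, the problem with $q=(b,v)$ has a solution with $x_i=\sqrt{\mu m_i}\,e^{\xi_i}$ whenever

$$|v|^2=f(\mu):=2\mu\,(\cosh2s(\mu)+\cos\theta).$$

Here $s(1)=0$, and $s(\mu)\to-\infty$ as $\mu\to0$. Fix $\mu_0<1$ with $s(\mu_0)\neq0$. For $\theta$ close to $\pi$ we have $f(\mu_0)>f(1)$. Since $f(\mu)\to\infty$ as $\mu\to\infty$, the function $f$ takes some value twice. The two solutions are distinct, because $x_i(x_i+b_i)=\mu m_i$.

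## Appendix

It remains to verify the inequality on which the construction in Section 3.2 rests.

**Lemma 10.** *Statement* (7) *holds for all sufficiently small $\varepsilon>0$.*

**Proof.** Let $\varepsilon\le1$ be so small that $\hat m$ takes its values in $\operatorname{ri}\Delta$. The constant $C$, and the constants implied by $\mathcal O(\cdot)$, depend only on $\sigma$. By (6), we may assume that $\bar\xi=\bar\xi'=0$. Put

$$d:=\xi-\xi',\quad\delta:=|d|,\quad\eta:=|\omega-\omega'|,\quad m:=\hat m(\xi,\omega),\quad m':=\hat m(\xi',\omega'),$$

and let $E(s):=e^{-H(\xi')}e^{H(\xi'+sd)}$ for $0\le s\le1$. The inner product in (7) equals $a_1-a_2$, where

$$a_1:=\sum_i\sqrt{m_im_i'}\;e^{d_i},\qquad a_2:=\omega'^TE(1)\,\omega .$$

The three summands of $H$ have disjoint supports. So at each point, $H$ commutes with its partial derivatives. Hence

$$E(0)=I,\qquad \frac{dE}{ds}=E(s)A(s),\qquad A(s):=\sum_id_i\,\partial_iH(\xi'+sd).$$

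The bounds on the derivatives of $\sigma$ give

$$\|A(s)\|\le C\varepsilon\delta,\qquad\|A(s)-A(1)\|\le C\varepsilon\delta^2. \tag{11}$$

In particular, $\|E(s)\|\le e^{C\varepsilon\delta}$.

Suppose that $\delta\ge10$. Since $\sum_id_i=0$, some $d_i$ is at least $\delta/\sqrt6$. If $C\varepsilon\le\frac14$, then

$$a_1\ge\tfrac14e^{\delta/\sqrt6}>e^{\delta/4}\ge a_2 .$$

Suppose that $\delta\le10$. Integrating the differential equation and using (11), we get $E(1)=I+A(1)+\mathcal O(\varepsilon\delta^2)$. Also $\omega^TA(1)\omega=\sum_im_id_i$ and $\omega'^T\omega=1-\eta^2/2$. Therefore

$$a_2=1-\frac{\eta^2}{2}+\sum_im_id_i+\mathcal O\big(\varepsilon(\delta^2+\eta^2)\big).$$

Next, $|m-m'|=\mathcal O(\varepsilon(\delta+\eta))$, and

$$\sum_i\sqrt{m_im_i'}=1-\frac12\sum_i\Big(\sqrt{m_i}-\sqrt{m_i'}\Big)^2 .$$

Choose $c>0$ such that $e^t\ge1+t+ct^2$ for $|t|\le10$. Since $\sqrt{m_im_i'}\ge\frac14$, we obtain

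$$a_1\ge1+\sum_im_id_i+\frac c4\,\delta^2-\mathcal O\big(\varepsilon(\delta^2+\eta^2)\big).$$

For small $\varepsilon$, it follows that $a_1-a_2\ge c\delta^2/8+\eta^2/4$. Finally, if $\delta=\eta=0$, then $a_1=a_2=1$. □
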